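\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\key}{\operatorname{key}}
\newcommand{\vol}{\operatorname{vol}}

\title{A Short Proof of the Orientation Theorem\\ for Node-Capacitated Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Node-Capacitated Clique}, $n$ nodes know each other's identifiers, and each can send and receive $O(\log n)$ messages of $O(\log n)$ bits per round.
Augustine et al.\ proved that in this model a graph of arboricity $a$ can be oriented with outdegree $O(a)$ in $O((a+\log n)\log n)$ rounds, with high probability.

We give a short, self-contained proof of this theorem.
Every node gets a binary tree of counters, which a hash function scatters over the network.
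One sweep up the tree counts the neighbors that have already been removed from the graph, and one search down the tree finds the others.
The only probabilistic argument is a union bound.
The same trees also give the bounds of Augustine et al.\ for minimum spanning tree, BFS tree, maximal independent set, maximal matching, and $O(a)$-coloring.
For coloring, they save a factor of $\sqrt{\log n}$.
\end{abstract}

\section{Introduction}

A machine in an overlay network can address any other machine, but all of its traffic passes through a single connection of limited bandwidth.
Augustine, Ghaffari, Gmyr, Hinnenthal, Kuhn, Li, and Scheideler~\cite{AGG19} introduced the \emph{Node-Capacitated Clique} to study graph algorithms under this constraint.
In their model, a node of large degree cannot afford to talk to each of its neighbors.

Their central theorem overcomes this for sparse graphs.
If the input graph has arboricity $a$, then $O((a+\log n)\log n)$ rounds suffice, with high probability, to direct its edges so that every node has $O(a)$ outgoing ones.
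Each node can then take charge of its outgoing edges.
All of their algorithms that depend on the arboricity begin in this way.

The orientation comes from repeatedly removing the nodes that have few remaining neighbors.
The difficulty is that such a node must find out \emph{which} neighbors remain.
It may have far too many removed neighbors to hear from each of them.
We show that one elementary data structure handles both this task and the routing of messages that it requires.

\subsection{Model and Problem Statement}

We work in the model of~\cite{AGG19}.
The node set $V=\{0,\dots,n-1\}$, $n\ge2$, is known to all nodes.
Computation proceeds in synchronous rounds, local computation is free, and nodes have private random bits.
A \emph{word} is a string of $O(\log n)$ bits.
In one round, a node may send one word to each of $O(\log n)$ nodes, and it may receive $O(\log n)$ words.
Anything beyond that is lost.

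The input is a simple undirected graph $G=(V,E)$.
A node initially knows only its incident edges.
In particular, it is not told the arboricity.
A statement holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-c}$ for an arbitrary prescribed constant $c$.
As in~\cite{AGG19}, the constants in all $O$-terms may depend on~$c$.

\subsection{Related Work}

The removal process is the forest decomposition of Barenboim and Elkin~\cite{BE10}.
We use the variant of~\cite{AGG19}, whose threshold is derived from the current average degree.
The implementation in~\cite{AGG19} has two layers.
The lower one aggregates messages on an emulated butterfly by random-rank routing, and is analyzed with delay sequences.
The upper one recovers the remaining neighbors from randomized XOR sketches.
Within the available time this recovery may fail, so a second attempt follows, with separate procedures for nodes of high and low degree.

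The work closest to ours is by Schneider and Werthmann~\cite{SW25}.
For the much larger node capacity $n^{\delta}$, they identify the remaining neighbors deterministically by refining intervals of identifiers (their Theorem~15), and they derive an orientation from this.
Our downward search is the binary version of their refinement.
Recursive splitting is also an established method in set reconciliation~\cite{MT02}.
In~\cite{SW25} a constant number of refinements suffices, and each invokes an aggregation routine simulated from the MPC model.
Binary search needs $\Theta(\log n)$ refinements, and running an aggregation of~\cite{AGG19} for each of them would lose a logarithmic factor.

A trie whose vertices are placed by hashing is known in peer-to-peer systems as a \emph{prefix hash tree}~\cite{CRR05}.
Distributing memory with a random polynomial is a classical technique in PRAM simulation~\cite{MV84,KU88}.
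Sending messages to hashed locations in random rounds already occurs in~\cite{AGG19}.
For minimum spanning trees, Nowicki~\cite{Now18} improved the bound of~\cite{AGG19} to $O(\log^3 n)$ using parallel sorting, and further to $O(\log^2 n\,\lceil\log\Delta/\log\log n\rceil)$ for maximum degree $\Delta$.

\subsection{Our Contribution}

\begin{table}[t]
\centering
\begin{tabular}{@{}lllc@{}}
\toprule
Problem & Rounds in \cite{AGG19} & Rounds here & Section\\
\midrule
$O(a)$-Orientation & $O((a+\log n)\log n)$ & same & \ref{sec:orientation}\\
Minimum Spanning Tree & $O(\log^4 n)$ & $O(\log^3 n)$ & \ref{sec:mst}\\
BFS Tree & $O((a+D+\log n)\log n)$ & same & \ref{sec:bfs}\\
Maximal Independent Set & $O((a+\log n)\log n)$ & same & \ref{sec:mis}\\
Maximal Matching & $O((a+\log n)\log n)$ & same & \ref{sec:matching}\\
$O(a)$-Coloring & $O((a+\log n)\log^{3/2} n)$ & $O((a+\log n)\log n)$ & \ref{sec:coloring}\\
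\bottomrule
\end{tabular}
\caption{Bounds that hold w.h.p.\ for graphs of arboricity $a$ and diameter $D$. In both papers, MST weights are polynomially bounded integers, and each tree edge is reported by one endpoint.}
\label{tab:results}
\end{table}

Our main contribution is a simpler proof of the orientation theorem, with the same assumptions and guarantees (Theorem~\ref{thm:orientation}).
The point is to use \emph{the search tree itself as the aggregation tree}.
The partial sums left behind by a single aggregation are then exactly the interval counts that the search asks for.
Since the trees are binary and are processed one depth at a time, messages can be sent directly and never wait in queues.

The proof therefore needs no butterfly, delay sequences, sketches, second attempt, or sorting routine.
Apart from the delivery of messages, the orientation algorithm is deterministic.
The complete proof consists of Sections~\ref{sec:prelim} and~\ref{sec:orientation} and the union bound in Appendix~\ref{app:primitives}.

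The other sections derive the five graph algorithms of~\cite{AGG19} from the same primitives (Table~\ref{tab:results}).
They follow the plan of that paper and use classical algorithms, which we credit where they occur.
The MST bound is not new, as noted above.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic Definitions and Notation}

We write $N(u)$ for the set of neighbors of $u$, and put $d(u)=|N(u)|$ and $\vol(S)=\sum_{u\in S}d(u)$.
The \emph{arboricity} $a$ is the least positive number of forests that cover $E$.
A forest has fewer edges than nodes, so every nonempty subgraph of $G$ has average degree less than $2a$.
A \emph{$k$-orientation} directs every edge from its \emph{tail} to its other endpoint so that no node is the tail of more than $k$ edges.

Let $b=\lceil\log_2 n\rceil$, and regard identifiers as strings of $b$ bits.
For a bit string $x$ of length at most $b$, let $I(x)$ be the set of identifiers that begin with $x$.

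\subsection{Communication Primitives}\label{sec:primitives}

\paragraph{Global Sums.}
Making $\lfloor(v-1)/2\rfloor$ the parent of each node $v>0$ arranges $V$ in a binary tree.
If every node holds a polynomially bounded integer, then one pass up and one pass down this tree tell all nodes the sum in $O(\log n)$ rounds.
By pipelining, node $0$ can also announce $O(\log n)$ words in $O(\log n)$ rounds.

\paragraph{Tree Simulation.}
Each node $u$ has a virtual complete binary tree $T_u$ of depth $b$.
Its vertices are the \emph{cells} $(u,x)$, where $x$ is a bit string of length at most $b$.
The children of $(u,x)$ are $(u,x0)$ and $(u,x1)$.
In particular, $T_u$ has a \emph{leaf} $(u,v)$ for every $v\in V$.

We describe algorithms as if cells were processors.
A \emph{step of load $K$}, for an integer $K\ge1$ known to all nodes, delivers a set of at most $nK$ one-word messages.
Each message runs between two cells or between a node and a cell, and
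\begin{itemize}
\item every cell is an endpoint (sender or recipient) of at most one message, and
\item every node is an endpoint of at most $K$ messages.
\end{itemize}
For example, if no two nodes address the same cell, then every node can \emph{write} to $K$ cells in one step of load $K$.
It can \emph{read} $K$ cells in two such steps, one for the requests and one for the replies.

\begin{theorem}\label{thm:simulation}
An algorithm that consists of polynomially many global sums and steps, with polynomially bounded loads, can be executed so that a step of load $K$ takes $\lceil K/b\rceil$ rounds, after a setup of $O(\log n)$ rounds.
W.h.p., no node ever exceeds its capacity.
\end{theorem}

Each cell is run by a node chosen with a hash function, and each message is sent in a random round of its step.
Appendix~\ref{app:primitives} has the proof.
All running times below refer to this execution, in which
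\begin{equation}\label{eq:cost}
O(\log n)\text{ steps of load }O(K)\text{ take }O(K+\log n)\text{ rounds.}
\end{equation}
Every node knows how long each step lasts, so no further synchronization is needed.

\paragraph{Aggregation Problem.}
Each leaf in a set $\Lambda$ holds a value, and $|\Lambda|\le nK$.
Values are combined by a sum or a minimum whose partial results fit in a word.
Every cell must learn the combination of the values in its subtree, and every node $u$ must learn the result at the root of $T_u$.

\begin{theorem}\label{thm:aggregation}
The Aggregation Problem can be solved in $2b+1$ steps of load $K$.
\end{theorem}

\begin{proof}
Call a cell \emph{occupied} if its subtree contains a leaf of $\Lambda$.
For $j=b,\dots,1$, the occupied cells of depth $j$ report their results to their parents, left children in one step and right children in the next.
In a last step, the occupied roots report to their nodes.
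At each depth, at most $|\Lambda|\le nK$ cells are occupied.
An unoccupied cell hears nothing, stays silent, and has the neutral result ($0$ or $\infty$).
The same goes for a node whose root is unoccupied.
\end{proof}

Cells keep a separate record of each aggregation, including which children reported.

\paragraph{Multicast Problem.}
An aggregation has been performed earlier for a set $\Lambda$ of any size.
Each node $u$ of a set $S$ must deliver one word to all leaves of $\Lambda$ in $T_u$.
The number of these leaves, summed over $u\in S$, is at most $nK$.

\begin{theorem}\label{thm:multicast}
The Multicast Problem can be solved in $2b+1$ steps of load $K$.
\end{theorem}

\begin{proof}
Run the steps of that aggregation backwards, but only in the trees $T_u$ with $u\in S$.
Together these trees have at most $nK$ occupied cells at each depth.
\end{proof}

\section{Minimum Spanning Tree}\label{sec:mst}

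Suppose that each edge $e$ has a weight $w(e)\in\{1,\dots,W\}$, for a known $W=\poly(n)$.
We compute a minimum spanning tree, or a minimum spanning forest if $G$ is disconnected.
Each of its edges is reported by one endpoint, and no other edge is reported.
No later section depends on this one.

For $e=\{u,v\}$ with $u<v$, let $\key(e)=w(e)n^2+un+v$.
A key determines its edge and is less than $M=(W+1)n^2$.
The order of the keys refines the order of the weights, so it suffices to find the unique minimum spanning forest for the keys.

\paragraph{High-Level Description.}
Like~\cite{AGG19}, we run Bor\r{u}vka's algorithm with coin flips, starting from singleton components.
In each phase, every component flips a fair coin and selects its outgoing edge of least key, if it has one.
If the component shows tails and the component at the other end shows heads, the edge is added and the former joins the latter.

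Every added edge belongs to the minimum spanning forest by the cut property.
A component with an outgoing edge is absorbed with probability $1/4$.
The expected number of such components after $j$ phases is thus at most $(3/4)^jn$, and $O(\log n)$ phases suffice w.h.p.

\paragraph{Details of the Algorithm.}
Every node $v$ knows the leader $\ell(v)$ of its component.
At the start of a phase, $v$ writes to the leaf $(\ell(v),v)$, and we aggregate over these $n$ leaves.
From then on, all leaders can multicast to their components, or aggregate from them, in $O(\log n)$ steps of load $1$.
Node $v$ takes part by reading or writing its leaf.

Each leader finds the edge selected by its component, as described below, and multicasts it together with its coin.
Let $\{v,v'\}$ be such an edge, with $v$ inside the component.
Node $v$ writes to the leaf $(v',v)$.
There are at most $n$ such leaves, so an aggregation, a multicast, and a read, all of load $1$, tell $v$ the leader and the coin of $v'$.
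If the coins call for a merge, $v$ reports the edge and passes $\ell(v')$ to its own leader by an aggregation.
That leader multicasts $\ell(v')$ as the new leader.
All of this takes $O(\log n)$ rounds.

\paragraph{Finding the Lightest Edge.}
We use a binary search with fingerprints in which internal edges cancel, following~\cite{AGM12,KKT15}.
Let $q$ be the least prime above $Mn^{\beta}$, for a large constant $\beta$.
For a threshold $\theta\le M$, node $v$ knows the polynomial
\[
P_{v,\theta}(z)=\sum_{\substack{v'\in N(v)\\ \key(\{v,v'\})\le\theta}}\operatorname{sign}(v'-v)\,z^{\key(\{v,v'\})}\ \in\ \mathbb F_q[z].
\]
In the sum of $P_{v,\theta}$ over the nodes of a component $C$, the edges inside $C$ cancel, and the outgoing edges give distinct monomials.
The sum is therefore nonzero exactly if $C$ has an outgoing edge of key at most $\theta$.

To test this, the leader multicasts $\theta$ and a fresh uniform $z\in\mathbb F_q$, and aggregates the values $P_{v,\theta}(z)$.
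A nonzero sum has at most $M$ roots, so the test errs with probability at most $n^{-\beta}$.
Hence all tests are correct w.h.p.
A test with $\theta=M$, followed by a binary search, finds the least outgoing key or shows that there is none.
This takes $O(\log n)$ tests of $O(\log n)$ rounds each.
Summing over the phases proves the following.

\begin{theorem}
For polynomially bounded positive integer weights, a minimum spanning forest can be computed in $O(\log^3 n)$ rounds, w.h.p., with each of its edges reported by one endpoint.
\end{theorem}

\section{Computing an $O(a)$-Orientation}\label{sec:orientation}

We first define the orientation.
Let $V_1=V$ and $k_0=1$.
As long as $V_i$ is nonempty, let $d_i(u)=|N(u)\cap V_i|$, let $\bar d_i$ be the average of $d_i$ over $V_i$, and put
\[
k_i=\max\{k_{i-1},\lceil 2\bar d_i\rceil\},\qquad
L_i=\{u\in V_i: d_i(u)\le k_i\},\qquad
V_{i+1}=V_i\setminus L_i .
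\]
The nodes of $L_i$ have \emph{level} $i$.
For $u\in L_i$, let $F(u)=N(u)\cap V_i$ be the set of its neighbors of equal or higher level.
Each edge is directed towards the endpoint of higher level, or towards the larger identifier if the levels agree.

\begin{lemma}\label{lem:levels}
The number $\tau$ of levels is at most $b$.
Every $u\in L_i$ has outdegree at most $|F(u)|\le k_i\le4a$.
\end{lemma}

\begin{proof}
Fewer than half of the nodes of $V_i$ can have $d_i(u)>2\bar d_i$.
So $|V_{i+1}|<|V_i|/2$, which gives $\tau\le b$.
Since $\bar d_j<2a$ for all $j$, we have $k_i\le4a$.
All out-neighbors of $u$ lie in $F(u)$, and $|F(u)|=d_i(u)\le k_i$.
\end{proof}

\subsection{Identification Problem}

A node of $L_i$ has to learn $F(u)$.
It can do so once its tree holds the counts of its removed neighbors.

\begin{lemma}\label{lem:identify}
Let $L\subseteq V$, where each node knows whether it is in $L$, and let $K\ge1$ be known to all nodes.
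Suppose that each $u\in L$ has a set $B_u\subseteq N(u)$, unknown to $u$, such that $|N(u)\setminus B_u|\le K$ and every cell $(u,x)$ stores $|B_u\cap I(x)|$.
Then all $u\in L$ can learn $N(u)\setminus B_u$ in $2b$ steps of load $2K$.
\end{lemma}

\begin{proof}
Call a string $x$ \emph{open} for $u$ if $I(x)$ meets $N(u)\setminus B_u$.
Because $B_u\subseteq N(u)$, this is equivalent to
\[
|N(u)\cap I(x)|>|B_u\cap I(x)| .
\]
Node $u$ knows the left side and can read the right side from the cell $(u,x)$.
At most $K$ strings of any one length are open, and every prefix of an open string is open.

Node $u$ starts with a list that contains only the empty string.
It then repeats the following $b$ times: read both children of $(u,x)$ for every listed $x$, and replace the list by the open strings among these children.
After $j\ge1$ repetitions, the list consists of all open strings of length $j$.
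For $j=b$ this is $N(u)\setminus B_u$.
In one repetition, each node reads at most $2K$ cells, all in its own tree.
\end{proof}

\subsection{Details of the Algorithm}

The algorithm runs in phases $i=1,2,\dots$ and maintains this invariant:
\begin{quote}
At the start of phase $i$, every node knows $k_{i-1}$ and whether it belongs to $V_i$.
Every $v\notin V_i$ knows its level and $F(v)$.
\end{quote}

\paragraph{Stage 1: Count Removed Neighbors.}
Every $v\notin V_i$ writes the value $1$ to the leaf $(u,v)$ for each $u\in F(v)$.
These values are summed by an aggregation.

\paragraph{Stage 2: Determine the Level.}
Every $u\in V_i$ obtains $d_i(u)$ by subtracting the sum at its root from $d(u)$.
Global sums give $|V_i|$ and $\sum_{u\in V_i}d_i(u)$.
If $V_i$ is empty, the nodes go to the final stage.
Otherwise, each node computes $k_i$ and checks whether it is in $L_i$.

\paragraph{Stage 3: Identify Remaining Neighbors.}
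Every $u\in L_i$ learns $F(u)$ by Lemma~\ref{lem:identify}, using the sums that Stage~1 left in the cells.

\paragraph{Final Stage: Direct the Edges.}
Every node $u$ reads the leaves $(u,v)$ with $v\in F(u)$.
For each $v\in N(u)$, it concludes that
\begin{itemize}
\item $v$ has a lower level if $v\notin F(u)$,
\item $v$ has the same level if $v\in F(u)$ and the leaf $(u,v)$ holds a $1$, and
\item $v$ has a higher level otherwise.
\end{itemize}
Together with the two identifiers, this determines the direction of $\{u,v\}$.

\subsection{Analysis}

\begin{lemma}\label{lem:phase}
The invariant holds in every phase, and the conclusions of the final stage are correct.
Each phase, as well as the final stage, takes $O(a+\log n)$ rounds.
\end{lemma}

\begin{proof}
The invariant is trivial for $i=1$.
Assume it for phase $i$, and let $u\in V_i$.
We claim that the nodes that write to $T_u$ in Stage~1 are exactly those of $B_u=N(u)\setminus V_i$.
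Every writer is a neighbor of $u$ outside $V_i$.
Conversely, a neighbor $v\notin V_i$ has some level $j<i$, and $u\in V_i\subseteq V_j$ gives $u\in F(v)$.

After Stage~1, the cell $(u,x)$ therefore stores $|B_u\cap I(x)|$.
The sum at the root is $d(u)-d_i(u)$, so Stage~2 is correct.
For $u\in L_i$, the set $N(u)\setminus B_u=F(u)$ has at most $k_i$ elements.
Lemma~\ref{lem:identify} applies with $K=k_i$, and the invariant holds for phase $i+1$.

In Stage~1 of phase $\tau+1$, all nodes take part in the writing.
The leaf $(u,v)$ then holds a $1$ exactly if $u\in F(v)$.
Two neighbors have the same level exactly if $v\in F(u)$ and $u\in F(v)$, so the final stage is correct.

It remains to bound the time.
In Stage~1, each node writes to at most $k_{i-1}$ leaves, and only $v$ writes to $(u,v)$.
By Theorem~\ref{thm:aggregation}, this stage consists of $2b+2$ steps of load $k_{i-1}$.
Stage~2 consists of two global sums, Stage~3 of $2b$ steps of load $2k_i$, and the final stage of two steps of load $k_\tau$.
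All these loads are at most $8a$, so~\eqref{eq:cost} gives the bound.
\end{proof}

There are $\tau+1\le b+1$ phases.
Lemmas~\ref{lem:levels} and~\ref{lem:phase} and Theorem~\ref{thm:simulation} thus prove the main theorem.

\begin{theorem}\label{thm:orientation}
For any graph $G$ of arboricity $a$, the Node-Capacitated Clique computes a $4a$-orientation in $O((a+\log n)\log n)$ rounds, w.h.p., without prior knowledge of $a$.
Every node learns the direction of each of its incident edges, and sends and receives $O(\log n)$ messages per round.
\end{theorem}

\section{Graph Problems Beyond MST}

Each algorithm in this section first computes the orientation.
Afterwards, all nodes know $\tau$ and $k=k_\tau\le4a$.
The tail of every edge $\{u,v\}$ then writes to both \emph{leaves of the edge}, $(u,v)$ and $(v,u)$.
We aggregate over the set $\Lambda_G$ of all these leaves, so that it is available for multicasts.
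The load is $2k$, and the time is $O(a+\log n)$.
This gives the following counterpart of the multi-aggregation of~\cite{AGG19}, which we call an \emph{exchange}.

\begin{lemma}\label{lem:exchange}
Let each node $u$ of a set $S$ hold a word $m_u$.
In $O(\vol(S)/n+\log n)$ rounds, every leaf $(v,u)\in\Lambda_G$ with $u\in S$ can learn $m_u$, and every node $v$ can learn $\min\{m_u:u\in N(v)\cap S\}$.
This time is always $O(a+\log n)$.
\end{lemma}

\begin{proof}
Compute $K=\max\{1,\lceil\vol(S)/n\rceil\}\le2a$ by a global sum.
Each $u\in S$ multicasts $m_u$ to its $d(u)$ leaves in $\Lambda_G$.
Each such leaf $(u,v)$ forwards the word to $(v,u)$, those with $u<v$ in one step and the others in the next.
Finally, aggregate the minimum over the $\vol(S)$ receiving leaves.
These are $O(\log n)$ steps of load $K$.
\end{proof}

\subsection{Breadth-First Search Trees}\label{sec:bfs}

Let $G$ be connected with diameter $D$, and let $S_j$ be the set of nodes at distance $j$ from a given source.
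For $j=0,1,\dots$, perform an exchange with $S=S_j$ and $m_u=u$.
The nodes that were not reached before and now receive a finite minimum form $S_{j+1}$.
Each takes this minimum as its parent.
A global sum detects when $S_{j+1}$ is empty.
The layers are disjoint, so all exchanges together take $O(\vol(V)/n+(D+1)\log n)=O(a+D\log n)$ rounds.
Adding the time for the orientation gives the following.

\begin{theorem}
In a connected graph, all nodes can learn their distance from a given source and their parent in a BFS tree in $O((a+D+\log n)\log n)$ rounds, w.h.p.
\end{theorem}

\subsection{Maximal Independent Set}\label{sec:mis}

We use the random-rank algorithm~\cite{Lub86,MRS11}.
In each phase, all remaining vertices draw independent random ranks.
A vertex whose rank is below those of all its remaining neighbors joins the independent set.
It is then deleted together with its neighbors.
For completeness, we recall the analysis of M\'etivier et al.~\cite{MRS11}.

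\begin{lemma}\label{lem:ranks}
On a graph with $\poly(n)$ vertices, this algorithm finds a maximal independent set in $O(\log n)$ phases, w.h.p., using ranks of $O(\log n)$ bits.
\end{lemma}

\begin{proof}
First let the ranks be uniform in $[0,1]$, and let $N$ and $d$ refer to the remaining graph.
For adjacent $u$ and $v$, say that $u$ \emph{eliminates} $v$ if $u$ has the least rank in $N(u)\cup N(v)$.
This has probability at least $1/(d(u)+d(v))$, and it deletes the $d(v)$ edges at $v$.
A vertex is eliminated by at most one neighbor, so summing over all eliminations counts each edge at most twice.
The expected number of deleted edges is thus at least
\[
\frac12\sum_{\text{edges }\{u,v\}}\Bigl(\frac{d(v)}{d(u)+d(v)}+\frac{d(u)}{d(u)+d(v)}\Bigr),
\]
which is half of the remaining edges.
W.h.p., no edge is left after $O(\log n)$ phases, and one more phase takes all remaining vertices.
The result is independent, and every other vertex has a neighbor in it.
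Finally, w.h.p.\ any two ranks of the same phase differ in their first $O(\log n)$ bits, so these bits suffice.
\end{proof}

A phase consists of two exchanges.
In the first, the remaining nodes send their ranks.
In the second, the nodes that have just joined notify their neighbors.

\begin{theorem}
A maximal independent set can be computed in $O((a+\log n)\log n)$ rounds, w.h.p.
\end{theorem}

\subsection{Maximal Matching}\label{sec:matching}

We apply Lemma~\ref{lem:ranks} to the line graph of $G$, and let the tail of each edge act for it.
An edge remains as long as both of its endpoints are unmatched.

In each phase, the tail draws a rank for the remaining edge and writes it to both of its leaves.
An aggregation gives every node the least rank among its remaining edges, and the node multicasts this minimum over $\Lambda_G$.
The tail reads both leaves and selects the edge if its rank equals both minima.
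It writes the name of each selected edge to the two leaves, and another aggregation informs both endpoints.
Finally, every node multicasts whether it is matched, and the tails read the leaves to see which edges remain.
A phase thus consists of $O(\log n)$ steps of load $2k$.

\begin{theorem}
A maximal matching can be computed in $O((a+\log n)\log n)$ rounds, w.h.p.
\end{theorem}

\subsection{$O(a)$-Coloring}\label{sec:coloring}

As in~\cite{BE10,AGG19}, we color the levels in the order $L_\tau,\dots,L_1$.
Within a level we use standard random color trials (see, e.g.,~\cite{Joh99}), with the palette $\{1,\dots,2k\}$.

To color $L_i$, first perform one exchange in which the nodes of $V_{i+1}$ send their colors.
For $u\in L_i$ and each neighbor $v$ of higher level, the leaf $(u,v)$ now holds the color of $v$.
Then repeat the following trial $O(\log n)$ times.
Every node of $L_i$ without a final color draws a uniform tentative color.
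Every $v\in L_i$ writes its current color, final or tentative, to $(u,v)$ for each neighbor $u\in L_i$.
It knows these neighbors from the final stage of the orientation algorithm.
Every $u\in L_i$ then reads $(u,v)$ for all $v\in F(u)$.
If its tentative color differs from all the colors it has read, that color becomes final.

Of two adjacent nodes, the one that fixes its color later (either one, in case of a tie) has compared it with the final color of the other.
So the coloring is proper.
Since $|F(u)|\le k$, a trial succeeds for $u$ with probability at least $1/2$, whatever the other nodes choose.
Hence all of $L_i$ is colored w.h.p.
A trial consists of only three steps of load $k$.
By~\eqref{eq:cost}, the exchange and \emph{all} trials of a level together take $O(a+\log n)$ rounds.

\begin{theorem}
A proper coloring with at most $8a$ colors can be computed in $O((a+\log n)\log n)$ rounds, w.h.p.
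\end{theorem}

\section{Conclusion}

One hashed binary tree per node suffices for the orientation theorem of~\cite{AGG19} and for all five graph problems studied there.
Our primitives cover what these results need, and we have not rederived the more general primitives of that paper.
We also use the model's assumption that all identifiers are known.
Augustine et al.\ remark that their algorithms can start from logarithmically many random contacts instead, and we make no claim about that variant.

In the algorithm of Section~\ref{sec:orientation}, randomness serves only to place cells and to schedule messages.
It would be interesting to find an equally elementary deterministic way to do this within the same time.

\appendix

\section{Communication Primitives}\label{app:primitives}

\begin{proof}[Proof of Theorem~\ref{thm:simulation}]
Let $\gamma\ge44$ be an integer constant, and let $t=\gamma b$.

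\emph{The execution.}
There are fewer than $4n^2$ cells.
Number them by distinct elements of $\mathbb F_p$, where $p$ is the least prime above $4n^2$.
Node $0$ draws a uniform polynomial $g$ of degree less than $2t$ over $\mathbb F_p$ and announces its coefficients, which takes $O(\log n)$ rounds.
Cell number $y$ is run by its \emph{host}, the node $g(y)\bmod n$.
By interpolation, the hosts of any $2t$ cells are independent.
A given node hosts a given cell with probability at most $\lceil p/n\rceil/p\le2/n$.

A step of load $K$ lasts $R=\lceil K/b\rceil$ rounds.
Each message is labeled with its two endpoints and sent directly, with hosts standing in for cells.
It is sent in one of the $R$ rounds, chosen uniformly and independently.

\emph{The union bound.}
Fix the input and the algorithm's own coins, and consider the ideal run in which every message arrives.
The messages of its steps do not depend on $g$ or on the sending rounds.
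The real run agrees with it until a capacity is first exceeded, so it suffices to bound the traffic of the ideal run.

Fix a step.
With each message, associate an event that depends only on its sending round and on the hosts of its cells.
A message involves at most two cells, and no two messages share a cell.
So any $t$ of these events are independent.
If their probabilities add up to at most $\mu$, then for $1\le s\le t$ a union bound over all sets of $s$ messages gives
\begin{equation}\label{eq:union}
\Pr[\text{at least $s$ of the events occur}]\le\frac{\mu^s}{s!}\le\Bigl(\frac{e\mu}{s}\Bigr)^s .
\end{equation}

First take the event that a given node $v$ sends or receives the message in a given round.
At most $K$ messages have $v$ itself as an endpoint.
Each of the at most $nK$ others involves a cell hosted by $v$ with probability at most $4/n$.
The probabilities add up to at most $5K/R\le5b$.
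By~\eqref{eq:union}, $v$ handles $t$ or more messages in this round with probability at most $(5e/\gamma)^{\gamma b}\le n^{-\gamma}$.

Next take the event that the message travels from a given node $v$ to another given node $v'$ in a given round.
At most $2K$ messages start at $v$ itself or end at $v'$ itself, and at most $nK$ run between two cells.
Using $b\le2\sqrt n$, the probabilities add up to at most
\[
\frac1R\Bigl(2K\cdot\frac2n+nK\cdot\frac4{n^2}\Bigr)\le\frac{8b}{n}\le\frac{16}{\sqrt n}.
\]
Since $\gamma\ge16e$, \eqref{eq:union} shows that $\gamma$ or more of these events occur with probability at most $n^{-\gamma/2}$.
Fewer than $\gamma$ messages can be bundled into one word.

There are polynomially many rounds, nodes, and pairs of nodes.
For large enough $\gamma$, w.h.p.\ every node therefore handles fewer than $t=O(\log n)$ messages in every round, and sends at most one word to each other node.
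\end{proof}

\end{document}
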